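# Limit Theorems for Spatial Mixingales on Arbitrary Networks: The Sharp Rate of Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper finds the exact rate of decay that a spatial mixingale needs in order to satisfy a central limit theorem. Each agent ranks the other agents by proximity, and $\psi(k)$ bounds the $L_2$ norm of the conditional mean of her observation given all observations of rank $k$ or higher. The rankings may be random and need not come from a metric. If the squared observations are uniformly integrable and $\sum_k\psi(k)/\sqrt k<\infty$, the normalized sum is asymptotically mixed normal. The studentized sum is asymptotically standard normal unless the variance degenerates. No blocking scheme, stationarity or convergence of the sample variance is assumed. The theorem fails for every decreasing rate at which the series diverges. A model of peer effects on sparse networks illustrates the results.

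## 1 Introduction

When agents interact through a network, a sample is a single draw from a large interdependent system. Economic models often restrict conditional means in such a system and say little about the rest of the distribution. Kuersteiner (2019) introduced spatial mixingales for this situation. His main result, Theorem 4, is a stable central limit theorem. It requires an envelope with more than two moments and a division of the sample into blocks of order $n^{3/4}$, separated by buffers of order less than $n^{1/4}$. Dependence must decay quickly across the buffers, and the normalized sum of squared block totals must converge. Buffers of this size cannot have growing width even on a planar lattice. This paper determines how much of that structure is needed.

For time series, McLeish (1975) showed that mixingale coefficients decaying slightly faster than $k^{-1/2}$ suffice, given conditions on second moments. Maxwell and Woodroofe (2000) refined this for stationary sequences, and Peligrad and Utev (2005) proved their condition optimal. Wang and Woodroofe (2013) and Peligrad and Zhang (2018) have analogues for stationary lattice fields with commuting filtrations. Dedecker (1998) treats stationary fields without commutation. When his criterion is checked through $L_2$ mixingale coefficients, it asks that they be summable over the lattice. Comets and Janžura (1998) and Deb (2025) obtain studentized limits without convergence of the variance, for variables that are exactly centered given all other sites.

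In econometrics, Conley (1999) and Jenish and Prucha (2009, 2012) build on Bolthausen (1982) and use Euclidean locations. Lee and Song (2019) assume conditional independence outside neighborhoods. Kojevnikov, Marmer and Song (2021) bound covariances between nonlinear functions of groups of observations. With maximal expected degree $\Delta>1$, their Condition NF requires more than four moments and decay of order $\Delta^{-as}$ at distance $s$, with $a>3$. Jiang, Wang, Wu and Xu (2025) dispense with a metric, and one of their conditions orders influences by size. They treat functions of independent shocks and leave general variance estimation open. The dependence measures of these last two papers are not nested with mixingale coefficients.

The results here are as follows. A mixed normal limit holds on every network under $\sum_k\psi(k)/\sqrt k<\infty$, where $k$ counts agents rather than distance. The condition is needed only on average over agents and over draws of the network. Cluster and kernel standard errors are valid, although nothing is assumed about dependence among squares or products. The rate condition cannot be weakened at all. In terms of distance, it allows decay $s^{-a}$ with $a>d/2$ in $d$ dimensions, and $\Delta^{-as}$ with $a>1/2$ when neighborhoods grow like $\Delta^s$. On the line, the argument in Kuersteiner (2019) needs $a>2$.

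The proofs use the method of Stein (1972) as adapted by Bolthausen (1982), and a telescoping over successively more distant observations as in Dedecker (1998). Keeping the variance random follows Comets and Janžura (1998). The new ingredients are a variance inequality that involves no geometry, a companion bound for quadratic forms, and a branching construction that proves sharpness. All proofs are in the Appendix.

## 2 Spatial Mixingales

Let $v_{i,n}$, $i=1,\dots,n$, be network statistics. Let $\mathcal C$ be a $\sigma$-field of common shocks, and let $\mathcal G_n\supseteq\mathcal C$ be a $\sigma$-field that may contain the characteristics $\zeta$ of the agents or the network itself. For $\mathcal G_n$-measurable centerings $\mu_{i,n}$, such as conditional or unconditional means, put
$$X_i=v_{i,n}-\mu_{i,n},\qquad S_n=\sum_{i=1}^nX_i .$$
The $X_i$ are square integrable, and their dependence on $n$ is suppressed. Write $E_{\mathcal G}=E[\,\cdot\,|\mathcal G_n]$ and $\|Y\|_{\mathcal G}=(E_{\mathcal G}|Y|^2)^{1/2}$.

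**Definition 1.** A ranking for agent $i$ is a $\mathcal G_n$-measurable permutation $r_i$ of $\{1,\dots,n\}$ with $r_i(i)=1$. For $1\le k\le n$ let
$$\mathcal B_i^k=\mathcal G_n\vee\sigma\big(X_j1\{r_i(j)\ge k\}:j\le n\big),\qquad \psi_i(k)=\big\|E[X_i|\mathcal B_i^k]\big\|_{\mathcal G},$$
and let $\psi_i(k)=0$ for $k>n$.

The coefficients are nonincreasing in $k$, and $\psi_i(1)=\|X_i\|_{\mathcal G}$. Rankings of different agents need not be related. In particular, one agent may be close to everybody.

**Assumption 1.** $\displaystyle\lim_{\tau\to\infty}\limsup_{n\to\infty}\frac1n\sum_{i=1}^nE\big[X_i^21\{|X_i|>\tau\}\big]=0.$

**Assumption 2.** $\displaystyle\lim_{m\to\infty}\limsup_{n\to\infty}\frac1n\sum_{i=1}^nE\bigg[\Big(\sum_{k\ge m}\frac{\psi_i(k)}{\sqrt k}\Big)^2\bigg]=0.$

By Minkowski's inequality, Assumption 2 holds if $n^{-1}\sum_iE[\psi_i(k)^2]\le\psi(k)^2$ for all $n$ and $k$, where
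$$\sum_{k=1}^\infty\frac{\psi(k)}{\sqrt k}<\infty. \tag{1}$$

Rankings usually come from a random distance, such as $\Lambda^{-1}(g_{ij}(\zeta))$ in the notation of Kuersteiner (2019). Assumption 2 can then be checked from the probabilities that two agents are close.

**Proposition 1.** *Let agent $i$ rank by increasing $\delta_{ij}\in[0,\infty]$, where $\delta_{ij}$ is $\mathcal G_n$-measurable and $\delta_{ii}=0$. Put $N_i(s)=\#\{j:\delta_{ij}<s\}$. Suppose that for $s=0,1,\dots$:*

*(i) $\|E[X_i|\mathcal G_n\vee\sigma(X_j1\{\delta_{ij}\ge s\}:j\le n)]\|_{\mathcal G}\le\phi(s)$ for constants $\phi(s)\downarrow0$;*

*(ii) $\sup_nn^{-1}\sum_{i,j}P(\delta_{ij}<s)\le\nu(s)$, with $\nu$ finite and nondecreasing and $\nu(0)=0$;*

*(iii) $\lim_{m}\limsup_nn^{-1}\sum_iE[N_i(s)1\{N_i(s)\ge m\}]=0$.*

*Then Assumption 2 holds if*
$$\sum_{s\ge0}\phi(s)\Big(\sqrt{\nu(s+1)}-\sqrt{\nu(s)}\Big)<\infty. \tag{2}$$

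The variance bound in Kuersteiner (2019, Lemma 1) involves the analogue of (2) without the square roots.

**Example 1.** If $\nu(s)=O(s^d)$, as for independent locations in $\mathbb R^d$ with density $O(1/n)$, then $\phi(s)=O(s^{-a})$ with $a>d/2$ suffices. If $\nu(s)=O(\Delta^s)$, as for path length in an Erdős–Rényi graph with mean degree $\Delta>1$, then $\phi(s)=O(\Delta^{-as})$ with $a>1/2$ suffices.

The assumptions relate to those of Kuersteiner (2019) as follows. His envelope condition implies Assumption 1. His fields $\mathcal B^k_{i,n}$ are generated by the distant observations alone, while Definition 1 adds $\mathcal G_n$. His proof also uses an enlargement, since it places a block filtration containing $\mathcal C$ inside these fields. Rankings that are not conditioned on are treated in Proposition 3 below.

The rate used in his proof is $E[\psi_{h_n'}^2]=O(n^{-1-c})$ for some $c>0$, where $h'_n$ is the separation between blocks at sample size $n$. Suppose that in every sample at most $O(k)$ agents lie within distance $h_k'$ of any agent. Then this rate, for the enlarged fields, gives $\psi(k)=O(k^{-(1+c)/2})$, and so (1). Some such control of nearby agents is unavoidable. If one block of $n^{3/4}$ observations shares a single random value $\pm n^{-1/4}$ and all others vanish, the blocks are independent and their squared totals sum to $n$, yet $n^{-1/2}S_n=\pm1$.

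## 3 A Law of Large Numbers

Define
$$\Theta_i(L)=\sum_{l\ge L}2^{l/2}\psi_i(2^l),\qquad\Theta_i=\Theta_i(0).$$
By monotonicity,
$$\Theta_i(L)\le2\sum_{k>2^{L-1}}\psi_i(k)/\sqrt k. \tag{3}$$
The following inequality requires neither of the two assumptions.

**Theorem 1.** *For all rankings and all $\mathcal G_n$-measurable $a_1,\dots,a_n$,*
$$E_{\mathcal G}\Big(\sum_{i=1}^na_iX_i\Big)^2\le\sum_{i=1}^na_i^2\Theta_i^2 .$$

Equality holds for independent centered variables. Under Assumptions 1 and 2, $n^{-1}\sum_iE\Theta_i^2$ is bounded, so $n^{-1}S_n\to0$ in $L_2$ at the rate $n^{-1/2}$.

The square root in (1) arises because the covariance of $X_i$ with a group of $2^l$ distant agents is bounded through the standard deviation of the group total. That standard deviation is in turn bounded by the inequality being proved.

## 4 Central Limit Theory

Write $i\sim_mj$ if $r_i(j)\le m$ and $r_j(i)\le m$, and let
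$$V_{n,m}=\frac1n\sum_{i,j:\ i\sim_mj}X_iX_j .$$
The assumptions do not force $V_{n,m}$ to converge as $n\to\infty$. For instance, independent signs may be multiplied by arbitrary bounded volatilities that are independent of the signs. The statistic does, however, settle down as $m$ grows.

**Proposition 2.** *Under Assumptions 1 and 2 there is a uniformly integrable sequence $V_n$ with*
$$\lim_{m\to\infty}\limsup_{n\to\infty}E|V_{n,m}-V_n|=0 .$$
*Moreover, $E_{\mathcal G}V_n-n^{-1}E_{\mathcal G}S_n^2\to0$ in $L_1$.*

Put $\eta_n=\max(V_n,0)^{1/2}$. The limit theorem holds jointly with the following class of statistics.

**Definition 2.** An aggregate is a sequence $U_n=u_n(X_1,\dots,X_n)$ such that, for a constant $C$, $|u_n|\le C$ and changing one argument changes $u_n$ by at most $C/n$. The measurable function $u_n$ may depend on $\mathcal G_n$.

Uniformly bounded $\mathcal G_n$-measurable variables are aggregates, and so are sample averages of bounded functions of the data. The next theorem is the main result.

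**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\xi\sim N(0,1)$ be independent of everything else.*

*(i) $V_n-\eta_n^2\to_p0$. For every finite vector $U_n$ of aggregates and every bounded continuous $f$,*
$$Ef\big(n^{-1/2}S_n,\eta_n,U_n\big)-Ef\big(\eta_n\xi,\eta_n,U_n\big)\to0 .$$

*(ii) For a $\mathcal C$-measurable $\eta\ge0$, $n^{-1/2}S_n\to_dN(0,\eta^2)$ $\mathcal C$-stably if and only if $\eta_n\to_p\eta$.*

Stable convergence means that $E[\varsigma\exp(\mathrm itn^{-1/2}S_n)]\to E[\varsigma\exp(-t^2\eta^2/2)]$ for all $t$ and all bounded $\mathcal C$-measurable $\varsigma$.

Inference does not require $\eta_n$ to converge. Let $K$ be a symmetric $\mathcal G_n$-measurable $n\times n$ matrix with $|K_{ij}|\le1$ such that
$$\frac1nE\sum_{i,j:\ i\sim_mj}|1-K_{ij}|\to0\quad\text{for every fixed }m, \tag{4}$$
and let $\hat V_n=n^{-1}\sum_{i,j}K_{ij}X_iX_j$.

**Theorem 3.** *Let Assumptions 1 and 2 and (4) hold. Assume one of the following:*

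*(a) $K$ is positive semidefinite and its largest eigenvalue is $o_p(n)$;*

*(b) $E_{\mathcal G}|X_i|^p\le C$ for constants $C$ and $p>2$, and $\max_i\sum_j|K_{ij}|\le b_n$ for constants $b_n=o(n^{1/2-1/p})$.*

*Then $\hat V_n-\eta_n^2\to_p0$. If also $\lim_{c\downarrow0}\limsup_nP(\eta_n\le c)=0$, then for every $x$,*
$$P\Big(S_n\big/(n\hat V_n)^{1/2}\le x\,\Big|\,\mathcal G_n\Big)\to_p\Phi(x).$$
*Both conclusions persist if $X_i$ is replaced by $X_i-S_n/n$ in $\hat V_n$.*

The last statement makes the estimator feasible when the agents have a common unknown mean. The choice $K_{ij}=1\{i\sim_{b_n}j\}$ with $b_n\to\infty$ satisfies (4) on every network.

Case (a) covers sums of squared block totals. The blocks may have any size $o(n)$, with or without buffers, provided that all but $o(n)$ pairs $i\sim_mj$ share a block. For such blocks, the convergence of squared block totals assumed in Kuersteiner (2019) is therefore necessary as well as sufficient for the stable limit. It is not needed for the studentized limit.

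The next result shows that (1) is exactly the right condition.

**Theorem 4.** *Let $\psi$ be positive and nonincreasing with $\sum_k\psi(k)/\sqrt k=\infty$. There are two mean-zero arrays, with trivial $\mathcal G_n$ and rankings given by a fixed metric on $\mathbb N$, that satisfy Assumption 1 and $\psi_i(k)\le\psi(k)$ for all $i,k,n$, and have the following properties.*

*(a) In the first, $\operatorname{Var}(n^{-1/2}S_n)\le2$, and no subsequence of $n^{-1/2}S_n$ converges in distribution to a mixture of centered normal laws.*

*(b) The second is Gaussian with bounded variances, and $\operatorname{Var}(n^{-1/2}S_n)\to\infty$.*

Conditioning on the rankings matters. If the rankings may depend on the outcomes and are not conditioned on, the critical exponent moves from $1/2$ to $1$. The positive half of the next statement is an adaptation of Dedecker's (1998) argument.

**Proposition 3.** *Let the $r_i$ be arbitrary random permutations with $r_i(i)=1$, and let*
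$$\tilde{\mathcal B}_i^k=\mathcal C\vee\sigma\big(X_j1\{r_i(j)\ge k'\}:j\le n,\ k'\ge k\big),\qquad\tilde V_{n,m}=\frac1n\sum_{i,j:\ r_i(j)\le m}X_iX_j .$$
*Suppose that $\max_j|X_j|\le z$ for all $n$ with $Ez^2<\infty$, that $\|E[X_i|\tilde{\mathcal B}_i^k]\|_2\le\psi(k)$ with $\psi$ nonincreasing, and that $\lim_m\limsup_nE|\tilde V_{n,m}-\eta^2|=0$ for a $\mathcal C$-measurable $\eta$. If $\sum_k\psi(k)<\infty$, then $n^{-1/2}S_n\to_dN(0,\eta^2)$ $\mathcal C$-stably. The conclusion can fail when $\psi(k)=3/k$.*

## 5 Network Model

Consider an undirected network with $\mathcal G_n$-measurable adjacency matrix $(d_{ij})$, $d_{ii}=0$, formed by any mechanism. Let $n_i=\sum_jd_{ij}$, and let $M$ have entries $m_{ij}=d_{ij}/n_i$, with zero rows for isolated agents. Suppose that
$$E\big[X_i\,\big|\,\mathcal G_n,\ X_j:j\ne i\big]=\lambda\sum_jm_{ij}X_j,\qquad|\lambda|<1. \tag{5}$$
This is the conditional autoregression of Besag (1974), read as a model of peer effects. Only the conditional mean is specified. No representation in terms of independent shocks is assumed, and conditional variances may depend on the whole sample.

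Choose $\bar\lambda\in(|\lambda|,1)$ and let $(\pi_{ij})=(I-\bar\lambda M)^{-1}$. Agent $i$ ranks herself first and the others by decreasing $\pi_{ij}$.

**Proposition 4.** *Let (5) and Assumption 1 hold, with $\|X_i\|_{\mathcal G}\le\sigma$ for a constant $\sigma$. Suppose that*
$$\lim_{\Delta\to\infty}\limsup_{n\to\infty}\frac1n\sum_iE\big[n_i1\{n_i>\Delta\}\big]=0. \tag{6}$$
*Then Assumption 2 holds, so Theorems 2 and 3 apply.*

Condition (6) allows degree distributions with infinite variance, and the whole range $|\lambda|<1$ is covered. This uses the full strength of the exponent $1/2$.

**Example 2.** Take 3-regular graphs whose girth tends to infinity, and $X\sim N(0,(I-\lambda M)^{-1})$, which satisfies (5). For each $a>1/2$ and all $\lambda$ close enough to one, no choice of rankings gives $\sup_{i,n}\psi_i(k)=O(k^{-a})$.

## 6 Conclusion

Decay of conditional means at the rate (1), together with uniformly integrable squares, gives a mixed normal limit on every network, and no slower rate does. Two questions remain. The limit theorems come without rates of convergence. The bandwidth restriction in Theorem 3(b), which concerns kernels that need not be positive semidefinite, is not claimed to be optimal.

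## A Appendix

### A.1 Notation and a Telescoping Inequality

Conditional statements hold almost surely, and $\limsup$ refers to $n\to\infty$. Put $W_n=n^{-1/2}S_n$ and $\Gamma_{ij}=E_{\mathcal G}[X_iX_j]$. The shell $A_{i,l}=\{j:2^l\le r_i(j)<2^{l+1}\}$ has at most $2^l$ members. By Cauchy–Schwarz,
$$|E_{\mathcal G}[X_iY]|\le\psi_i(2^l)\|Y\|_{\mathcal G}\quad\text{for $\mathcal B_i^{2^l}$-measurable }Y. \tag{A.1}$$

Fix $i$ and let $Y=y(X_1,\dots,X_n)$, where $y$ may depend on $\mathcal G_n$. A superscript $l$ means that every $X_j$ with $r_i(j)<2^l$ is replaced by zero. Thus $Y^0=Y$, and $Y^l=y(0)$ once $2^l>n$. Since $Y^l-Y^{l+1}$ is $\mathcal B_i^{2^l}$-measurable,
$$\big|E_{\mathcal G}[X_i(Y^L-y(0))]\big|\le\sum_{l\ge L}\psi_i(2^l)\,\|Y^l-Y^{l+1}\|_{\mathcal G}. \tag{A.2}$$

For $R>0$ and integers $L\ge1$ define
$$\epsilon(L)=\limsup\Big(\frac1n\sum_iE\Theta_i(L)^2\Big)^{1/2},\qquad\rho(R)=\limsup\frac1n\sum_iE\big[\Theta_i^21\{\Theta_i>R\}\big],$$
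and $\gamma(R,L)=\rho(R)+R\epsilon(L)$.

Assumption 2 and (3) give $\epsilon(L)\to0$. With $c_L=\sum_{l<L}2^{l/2}$,
$$\Theta_i\le c_L\tau+y_i,\qquad y_i=c_L\|X_i1\{|X_i|>\tau\}\|_{\mathcal G}+\Theta_i(L).$$
Hence $\Theta_i1\{\Theta_i>R\}\le2y_i$ for $R\ge2c_L\tau$. Under both assumptions it follows that $\rho(R)\to0$ and that $n^{-1}\sum_iE\Theta_i^2$ is bounded. In particular, $\gamma(R,L)\to0$ when first $L\to\infty$ and then $R\to\infty$.

### A.2 Proofs for Sections 2 and 3

**Proof of Proposition 1.** If $N_i(s)<k$, every agent of rank at least $k$ has $\delta_{ij}\ge s$, so $\psi_i(k)\le\phi(s)$. With $f_s=\phi(s-1)-\phi(s)$ this gives $\psi_i(k)\le\sum_{s\ge1}f_s1\{k\le N_i(s)\}$. Therefore
$$\sum_{k\ge m}\frac{\psi_i(k)}{\sqrt k}\le2\sum_{s\ge1}f_s\sqrt{N_i(s)}\,1\{N_i(s)\ge m\}.$$
Take the norm $(n^{-1}\sum_iE[\,\cdot^{\,2}])^{1/2}$ and use Minkowski's inequality. By (iii), each term on the right vanishes as $n\to\infty$ and then $m\to\infty$. The $s$-th term is at most $2f_s\sqrt{\nu(s)}$, and $\sum_sf_s\sqrt{\nu(s)}$ equals the series (2). Dominated convergence completes the proof. ∎

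**Proof of Theorem 1.** Agents with $\Theta_i=0$ have $X_i=0$ and can be omitted. Let $\lambda_*$ be the largest eigenvalue of the positive semidefinite matrix $c_{ij}=\Gamma_{ij}/(\Theta_i\Theta_j)$. It is finite and $\mathcal G_n$-measurable. Fix $i$ and $l$, and let
$$Y=\sum_{j\in A_{i,l}}\operatorname{sign}(c_{ij})X_j/\Theta_j .$$
Then $\|Y\|_{\mathcal G}^2\le\lambda_*2^l$, and (A.1) gives
$$\sum_{j\in A_{i,l}}|c_{ij}|=\frac{E_{\mathcal G}[X_iY]}{\Theta_i}\le\sqrt{\lambda_*}\,\frac{2^{l/2}\psi_i(2^l)}{\Theta_i}.$$
Summing over $l$ yields $\sum_j|c_{ij}|\le\sqrt{\lambda_*}$. An eigenvalue is at most the largest absolute row sum, so $\lambda_*\le\sqrt{\lambda_*}$. Hence $\lambda_*\le1$, which is the claim. ∎

Applied coordinatewise, Theorem 1 also holds for vector weights, with $|a_i|^2$ in place of $a_i^2$. Combining it with (A.1) shell by shell gives, for $\mathcal G_n$-measurable sets $J$,
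$$\sum_{j\in J,\ r_i(j)\ge2^L}|\Gamma_{ij}|\le\Theta_i(L)\max_{j\in J}\Theta_j\qquad(L\ge0). \tag{A.3}$$

### A.3 Results and Proofs for Section 4

Assumptions 1 and 2 are in force through the proof of Theorem 3. Given $R$ and $L$, call $i$ *regular* if $\Theta_i\le R$. Call $(i,j)$ a *core pair* if both agents are regular and $r_i(j),r_j(i)<2^L$.

For a $\mathcal G_n$-measurable matrix $a$ let $Q(a)=n^{-1}\sum_{i,j}a_{ij}X_iX_j$. Let $\bar Q(a)$ be the same form in the variables $\bar X_j$ obtained by clipping $X_j$ to $[-\tau,\tau]$. If $a$ is symmetric with absolute row sums at most $b$, then changing one observation changes $\bar Q(a)$ by at most $4b\tau^2/n$, and setting it to zero changes $\bar Q(a)$ by at most $2b\tau^2/n$. Since the operator norm of $a$ is at most $b$,
$$E|Q(a)-\bar Q(a)|\le2b\Big(\frac1n\sum_iEX_i^2\Big)^{1/2}\Big(\frac1n\sum_iE[X_i^21\{|X_i|>\tau\}]\Big)^{1/2}. \tag{A.4}$$

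**Lemma A.1.** *Let $a$ be symmetric and zero on core pairs, with $|a_{ij}|\le2$ and absolute row sums at most a nonrandom $b=b_n$.*

*(i) If $b_n$ is bounded, then $\limsup E|Q(a)|\le4\gamma(R,L)$.*

*(ii) If $E_{\mathcal G}|X_i|^p\le C$ and $b_n=o(n^{1/2-1/p})$, then $\limsup E\min(|Q(a)|,1)\le4\gamma(R,L)$.*

**Proof.** Give each unordered non-core pair, including diagonal ones, an owner. If the pair has an irregular member, the owner is the member with the larger $\Theta$. Otherwise the owner is a member $i$ whose partner $j$ has $r_i(j)\ge2^L$. Break ties by label. Collecting terms by owner,
$$Q(a)=\frac1n\sum_iX_iT_i,\qquad T_i=\sum_jt_{ij}X_j,\qquad|t_{ij}|\le2|a_{ij}| .$$
Only agents $j$ with $\Theta_j\le\bar\Theta_i=\max(\Theta_i,R)$ appear in $T_i$. If $i$ is regular, only agents with $r_i(j)\ge2^L$ appear.

Fix $\alpha>0$, let $h(x)=\max(-1,\min(1,x/\alpha))$, and put $H=h(\bar Q(a))$. In case (i), fix $\tau$ and let $\chi=1$. In case (ii), choose $\tau=\tau_n$ with $\tau n^{-1/p}\to\infty$ and $b\tau n^{-1/2}\to0$, and let $\chi=1\{\max_j|X_j|\le\tau\}$. Apply (A.2), starting from level zero, to $Y=T_iH\chi$. Here $y(0)=0$ and
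$$Y^l-Y^{l+1}=(T_i^l-T_i^{l+1})H^l\chi^l+T_i^{l+1}(H^l-H^{l+1})\chi^l+T_i^{l+1}H^{l+1}(\chi^l-\chi^{l+1}).$$

By Theorem 1, the first term has conditional norm at most $4\bar\Theta_i2^{l/2}$. It vanishes if $i$ is regular and $l<L$.

For the second term, Theorem 1 gives $\|T_i^{l+1}\|_{\mathcal G}\le\bar\Theta_i\sqrt{8b}$, and
$$|H^l-H^{l+1}|\le2\min\Big(1,\frac{2^lb\tau^2}{n\alpha}\Big)\le2\tau\Big(\frac{2^lb}{n\alpha}\Big)^{1/2}.$$

The third term is nonzero only in case (ii), and only if $\chi^{l+1}=1$ and $|X_j|>\tau$ for some $j\in A_{i,l}$. On this event $|T_i^{l+1}|\le2b\tau$. For large $n$, the event has conditional probability at most $2^lC\tau^{-p}\le2^l/n$.

Summing over $l$,
$$|E_{\mathcal G}[X_iT_iH\chi]|\le4\Theta_i^21\{\Theta_i>R\}+4R\Theta_i(L)+\frac{b\tau}{\sqrt n}\,\Theta_i\big(6\alpha^{-1/2}\bar\Theta_i+2\big).$$
Hence $\limsup E[Q(a)H\chi]\le4\gamma(R,L)$. Note that $xh(x)\ge|x|-\alpha$.

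In case (i), $Q(a)H\ge|Q(a)|-\alpha-2|Q(a)-\bar Q(a)|$. Let $\tau\to\infty$, using (A.4), and let $\alpha\to0$.

In case (ii), $Q(a)H\chi\ge|Q(a)|\chi-\alpha$ and $P(\chi=0)\le Cn\tau^{-p}\to0$. Let $\alpha\to0$. ∎

**Proof of Proposition 2.** For $m\ge2$ let $\beta(m)=4\inf\{\gamma(R,L):R>0,\ 2\le2^L\le m\}$. Then $\beta(m)\to0$. By Lemma A.1(i),
$$\limsup E|V_{n,m}-V_{n,q}|\le\beta(m)\quad\text{for }q\ge m .$$
Choose increasing integers $n_q$ such that $E|V_{n,m}-V_{n,q}|\le\beta(m)+1/q$ for all $n\ge n_q$ and $2\le m\le q$. Set $V_n=V_{n,q}$ for $n_q\le n<n_{q+1}$, and $V_n=0$ for $n<n_2$. Then
$$\limsup E|V_{n,m}-V_n|\le\beta(m). \tag{A.5}$$
For fixed $m$, $|V_{n,m}|\le mn^{-1}\sum_iX_i^2$ is uniformly integrable. By (A.5), so is $V_n$.

Finally, let $m\ge2^L$. Group the non-core pairs by owner and use (A.3) to get
$$|E_{\mathcal G}[W_n^2-V_{n,m}]|\le\frac2n\sum_i\big(\Theta_i^21\{\Theta_i>R\}+R\Theta_i(L)\big).$$
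Together with (A.5), this proves the last claim. ∎

**Lemma A.2.** *Let $|a_{ij}|\le1$ and $n^{-1}E\sum_{\mathrm{core}}|1-a_{ij}|\to0$.*

*(i) If $a_{ij}=0$ unless $i$ and $j$ are regular and $r_i(j)<2^L$, then $\limsup E|Q(a)-V_n|\le8\gamma(R,L)$.*

*(ii) If $a$ is symmetric and condition (b) of Theorem 3 holds with $K=a$, then $\limsup E\min(|Q(a)-V_n|,1)\le8\gamma(R,L)$.*

**Proof.** On core pairs $E_{\mathcal G}|X_iX_j|\le R^2$. Replacing the core entries of $a$ by one therefore changes $Q(a)$ by $o(1)$ in $L_1$. Make this replacement.

In case (i), let $N_j=\#\{i:r_i(j)<2^L\}$, so that $\sum_jN_j\le2^Ln$. Delete the non-core entries of every column with $N_j>\Delta$. By Cauchy–Schwarz and Theorem 1, this changes $Q(a)$ in conditional $L_1$ norm by at most
$$\frac1n\sum_{j:N_j>\Delta}R^2\sqrt{N_j}\le R^22^L\Delta^{-1/2}.$$

In both cases, subtract the matrix defining $V_{n,2^L}$ and symmetrize. The result is zero on core pairs and has entries bounded by two. Its absolute row sums are at most $2^{L+1}+\Delta$ in case (i) and $2^{L+1}+b_n$ in case (ii). Apply Lemma A.1 and (A.5), and in case (i) let $\Delta\to\infty$. ∎

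The next lemma is an approximate Stein identity. It is stated in arbitrary dimension because it also yields Theorem 3(a).

**Lemma A.3.** *Let $w_i\in\mathbb R^{q_n}$ be $\mathcal G_n$-measurable, with $|w_i|\le1$ and $w_i=0$ for irregular $i$. Put*
$$Z=n^{-1/2}\sum_iX_iw_i,\qquad D_i=\sum_{j:\ r_i(j)<2^L}X_jw_j .$$
*Let $F:\mathbb R^{q_n}\to\mathbb R^{q_n}$ be bounded, with a derivative $F'$ that is bounded and Lipschitz in operator norm, all uniformly in $n$. Then for every aggregate $U_n$,*
$$\limsup\bigg|E\Big[U_n\Big(\langle Z,F(Z)\rangle-\frac1n\sum_iX_i\langle w_i,F'(Z)D_i\rangle\Big)\Big]\bigg|\le CR\epsilon(L),$$
*where $C$ does not depend on $R$ or $L$.*

**Proof.** Let $Y_i=U_n\langle w_i,F(Z)\rangle$, so that $U_n\langle Z,F(Z)\rangle=n^{-1/2}\sum_iX_iY_i$. Split
$$Y_i=(Y_i-Y_i^L)+(Y_i^L-y_i(0))+y_i(0).$$

For the middle part, Theorem 1 and Definition 2 give
$$\|Y_i^l-Y_i^{l+1}\|_{\mathcal G}\le CR(2^l/n)^{1/2}+C2^l/n .$$
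Only levels with $2^l\le n$ contribute to (A.2). Hence, for any $L'$ with $2^{L'}\le n$,
$$n^{-1/2}\big|E_{\mathcal G}[X_i(Y_i^L-y_i(0))]\big|\le\frac Cn\Big(R\Theta_i(L)+(2^{L'}/n)^{1/2}\Theta_i+\Theta_i(L')\Big).$$

For the last part, $y_i(0)$ is bounded and $\mathcal G_n$-measurable. Using (A.1) with $Y=1$ and the largest $l$ such that $2^l\le n$ gives $n^{-1/2}|E_{\mathcal G}X_i|\le\sqrt2\,\Theta_i(L')/n$. Sum over $i$, take expectations, and let $n\to\infty$ and then $L'\to\infty$. These two parts contribute at most $CR\epsilon(L)$.

For the first part, $Z-Z^L=n^{-1/2}D_i$. Taylor's formula gives
$$\big|Y_i-Y_i^L-n^{-1/2}U_n\langle w_i,F'(Z)D_i\rangle\big|\le\frac{C|D_i|}{\sqrt n}\min\Big(1,\frac{|D_i|}{\sqrt n}\Big)+\frac{C2^L}n .$$
The term $C2^L/n$ contributes $O(n^{-1/2})$ in total. Since $\|D_i\|_{\mathcal G}\le R2^{L/2}$,
$$E_{\mathcal G}\big[|X_i||D_i|\min(1,n^{-1/2}|D_i|)\big]\le\tau R^22^Ln^{-1/2}+R2^{L/2}\|X_i1\{|X_i|>\tau\}\|_{\mathcal G}.$$
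The expected average over $i$ vanishes as $n\to\infty$ and then $\tau\to\infty$, by Assumption 1. ∎

**Lemma A.4.** *Suppose that $Y_n$ is uniformly integrable and $E[U_nY_n]\to0$ for every aggregate. Then $E[g(V_n,U_n)Y_n]\to0$ for every finite vector $U_n$ of aggregates and every bounded Lipschitz $g$.*

**Proof.** For fixed $m$ and $\tau$, the clipped form $\bar V_{n,m}$ is an aggregate, and hence so is $g(\bar V_{n,m},U_n)$. By (A.4) and (A.5), $\limsup E|\bar V_{n,m}-V_n|$ can be made arbitrarily small. Uniform integrability of $Y_n$ completes the proof. ∎

**Proof of Theorem 2.** Let $F:\mathbb R\to\mathbb R$ be bounded with two bounded derivatives. Apply Lemma A.3 with $w_i=1\{i\text{ regular}\}$. The subtracted sum equals $F'(Z)Q(a)$, where $a_{ij}=w_iw_j1\{r_i(j)<2^L\}$. By Lemma A.2(i),
$$\limsup\big|E[U_n(ZF(Z)-V_nF'(Z))]\big|\le C\gamma(R,L).$$

By Theorem 1, $EW_n^2$ is bounded and $\limsup E(W_n-Z)^2\le\rho(R)$. Also,
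$$|W_nF(W_n)-ZF(Z)|\le C(1+|W_n|)|W_n-Z| ,$$
and $V_n$ is uniformly integrable. Letting $L\to\infty$ and then $R\to\infty$ therefore gives $E[U_n(W_nF(W_n)-V_nF'(W_n))]\to0$. By Lemma A.4,
$$E\big[g(V_n,U_n)\big(W_nF(W_n)-V_nF'(W_n)\big)\big]\to0. \tag{A.6}$$

The sequence $(W_n,V_n,U_n)$ is tight. Let $(W,V,U)$ be its limit in distribution along a subsequence. By uniform integrability, (A.6) passes to the limit. Taking sines and cosines for $F$ shows that
$$E\big[(W-\mathrm itV)e^{\mathrm itW}\,\big|\,V,U\big]=0$$
almost surely, simultaneously for all rational $t$.

Since $EW^2<\infty$, the conditional characteristic function $\varphi$ of $W$ given $(V,U)$ is continuously differentiable. It therefore satisfies $\varphi'(t)=-tV\varphi(t)$ for all $t$, so $\varphi(t)=\exp(-t^2V/2)$. As $|\varphi|\le1$, this forces $V\ge0$. Thus $(W,V,U)$ has the law of $(\sqrt V\xi,V,U)$. This holds for every subsequential limit, which proves (i).

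In (ii), sufficiency follows from (i) with $U_n=\varsigma$. For necessity take $U_n=e^{-\eta}$, and let $(\eta_*,\eta)$ be a subsequential limit in distribution of $(\eta_n,\eta)$. Part (i) and stable convergence give
$$E\big[e^{-t^2\eta_*^2/2}\,\big|\,\eta\big]=e^{-t^2\eta^2/2}.$$
Using $t^2=2$ and $t^2=4$ yields $E(e^{-\eta_*^2}-e^{-\eta^2})^2=0$. Hence $\eta_*=\eta$, and $\eta_n-\eta\to_p0$. ∎

**Proof of Theorem 3.** In case (b), $\hat V_n-V_n\to_p0$ by Lemma A.2(ii), on letting $L\to\infty$ and then $R\to\infty$.

In case (a), let $\hat Z=n^{-1/2}K^{1/2}X$, where $X=(X_1,\dots,X_n)'$, so that $\hat V_n=|\hat Z|^2$. The columns of $K^{1/2}$ have norm at most one. Let $w_i$ be column $i$ if $i$ is regular, and zero otherwise. By Theorem 1, $E\hat V_n$ is bounded and $\limsup E|\hat Z-Z|^2\le\rho(R)$.

Apply Lemma A.3 to $F(z)=zh(|z|^2)$, where $h$ is smooth with compact support. The required bounds on $F$ do not depend on the dimension. The subtracted sum is
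$$h(|Z|^2)Q(a)+2h'(|Z|^2)\,\frac1n\sum_iX_i\langle w_i,Z\rangle\langle D_i,Z\rangle,\qquad a_{ij}=\langle w_i,w_j\rangle1\{r_i(j)<2^L\}.$$
Where $h'(|Z|^2)\ne0$, $|Z|$ is bounded. Also $\sum_i\langle w_i,Z\rangle^2\le\lambda_{\max}(K)|Z|^2$. The second term is therefore at most
$$C\tau\Big(\frac{\lambda_{\max}(K)}n\Big)^{1/2}\Big(\frac1n\sum_i|D_i|^2\Big)^{1/2}+\frac Cn\sum_i|X_i|1\{|X_i|>\tau\}|D_i|$$
in absolute value. Its expectation vanishes as $n\to\infty$ and then $\tau\to\infty$, because $\|D_i\|_{\mathcal G}\le R2^{L/2}$ and $\lambda_{\max}(K)/n$ is at most one and tends to zero in probability.

By (4), Lemma A.2(i) applies to $a$. Hence
$$\limsup\big|E[U_nh(|Z|^2)(|Z|^2-V_n)]\big|\le C\gamma(R,L).$$
The maps $z\mapsto h(|z|^2)$ and $z\mapsto|z|^2h(|z|^2)$ are bounded and Lipschitz. Let $L\to\infty$, then $R\to\infty$, and apply Lemma A.4. This gives
$$E\big[g(V_n)h(\hat V_n)(\hat V_n-V_n)\big]\to0 .$$
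Every subsequential limit $(\hat V,V)$ thus satisfies $E[g(V)h(\hat V)(\hat V-V)]=0$ for all such $g$ and $h$. These products determine finite signed measures on $\mathbb R^2$, so $\hat V=V$ almost surely. Hence $\hat V_n-V_n\to_p0$.

Replacing $X_i$ by $X_i-S_n/n$ changes $\hat V_n$ by
$$-2n^{-3/2}W_n\mathbf 1'KX+n^{-2}W_n^2\,\mathbf 1'K\mathbf 1 .$$
In both cases $\mathbf 1'K\mathbf 1=o_p(n^2)$. Further, $\mathbf 1'KX=o_p(n^{3/2})$. This follows from $|\mathbf 1'KX|^2\le n\hat V_n\mathbf 1'K\mathbf 1$ in case (a), and from Theorem 1 in case (b). The change is therefore $o_p(1)$.

Finally, let $T_n$ be the studentized sum, set to zero if $\hat V_n\le0$. Let $U_n$ be the sign of $P(T_n\le x|\mathcal G_n)-\Phi(x)$, which is an aggregate. By Theorem 2(i) and nondegeneracy, every subsequential limit of $(T_n,U_n)$ has the form $(\xi,U)$ with independent components. Hence
$$E\big|P(T_n\le x|\mathcal G_n)-\Phi(x)\big|=E\big[U_n(1\{T_n\le x\}-\Phi(x))\big]\to0 .\qquad∎$$

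**Proof of Theorem 4.** Put
$$s_l=\min\big(\psi(2^{l+1}),2^{-l/2}\big),\qquad p_l=\tfrac14\,2^{l/2}(s_l-s_{l+1})\in[0,\tfrac14].$$
By Cauchy condensation, $\sum_l2^{l/2}s_l=\infty$. Also,
$$\sum_l2^{l/2}s_l=\sum_h(s_h-s_{h+1})\sum_{l\le h}2^{l/2}\le16\sum_hp_h .$$
Therefore
$$\sum_{h\ge0}p_h=\infty,\qquad\sum_{h\ge l}p_h2^{-h/2}=s_l/4. \tag{A.7}$$

The blocks of level $l$ are the sets $\{(t-1)2^l+1,\dots,t2^l\}$, $t\ge1$. Let $B_l(i)$ be the one containing $i$. The distance between two agents is the lowest level at which they share a block. If $2^l<k\le2^{l+1}$, all agents of rank at least $k$ lie outside $B_l(i)$, and $s_l\le\psi(k)$. With $\mathcal O_l=\sigma(X_j:j\notin B_l(i))$, the bound $\psi_i(k)\le\psi(k)$ thus follows from
$$\|X_i\|_2\le\psi(1),\qquad\|E[X_i|\mathcal O_l]\|_2\le s_l\quad(l\ge0). \tag{A.8}$$

*Part (a): construction.* Choose $L=L_n\to\infty$ with $2^L\le\sqrt n$ and $s_L^2\ge4/n$. Only large $n$ matter, since the finitely many other rows can be set to zero. Each complete block of level $L$ in $\{1,\dots,n\}$ is declared active with probability $2^L/n$, independently. An active block of level $h+1$ activates both of its halves with probability $p_h$. Otherwise it activates one half, chosen at random. All choices are independent, and the halves of an inactive block are inactive.

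Let $I_i$ indicate that the singleton $\{i\}$ is active. An active block of level $l$ contains on average $\kappa_l=\prod_{h<l}(1+p_h)$ active agents, so $EI_i=\kappa_L/n$. By (A.7), $\kappa_L\to\infty$. Define
$$X_i=\sqrt n\,(I_i-EI_i)/\kappa_L$$
in complete blocks, and $X_i=0$ for the remaining agents. Then $EX_i^2\le1/\kappa_L\to0$. This gives Assumption 1 and the first part of (A.8).

*Part (a): the coefficients.* For $l\ge L$ the conditional mean in (A.8) is zero. Let $l<L$, $B=B_l(i)$, and $q=P(B\text{ active}\,|\,\mathcal O_l)$. Then $E[I_i|\mathcal O_l]=q\kappa_l2^{-l}$. Moreover,
$$Eq^2=P(B\text{ active})\,E[q\,|\,B\text{ active}],\qquad P(B\text{ active})\,\kappa_l2^{-l}=\kappa_L/n .$$
Since $\kappa_l\le\kappa_L$, it follows that
$$\|E[X_i|\mathcal O_l]\|_2^2\le2^{-l}E[q\,|\,B\text{ active}]. \tag{A.9}$$

For $l\le h<L$ let $B_h'=B_{h+1}(i)\setminus B_h(i)$. Let $\mathcal E_h$ be the event that $B_h'$ is active and $B_l',\dots,B_{h-1}'$ are not. A block is active exactly when it contains an active agent, so $\mathcal E_h\in\mathcal O_l$. On $\mathcal E_h$, the branching property gives $q=P(B\text{ active}\,|\,\mathcal E_h)$.

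Given that $B_{h+1}(i)$ is active, the event $\mathcal E_h\cap\{B\text{ active}\}$ has probability
$$p_h\prod_{t=l}^{h-1}\frac{1-p_t}2\le p_h2^{l-h},$$
and $\mathcal E_h\cap\{B\text{ inactive}\}$ has probability $(1-p_h)/2\ge1/4$. Hence $q\le4p_h2^{l-h}$ on $\mathcal E_h$. If no $\mathcal E_h$ occurs, the same comparison with the event that $B_L(i)$ is inactive gives $q\le2^{l+1}/n$.

Finally, $P(\mathcal E_h\,|\,B\text{ active})\le2p_h/(1+p_h)\le2p_h$. By (A.7), the right side of (A.9) is at most
$$8\sum_{h\ge l}p_h^22^{-h}+\frac2n\le\frac{s_l^2}2+\frac2n\le s_l^2 .$$
This proves (A.8).

*Part (a): the limit.* Let $m_l$ be the second moment of the number of active agents in an active block of level $l$. Then $m_0=1$ and $m_{l+1}=(1+p_l)m_l+2p_l\kappa_l^2$. By induction $m_l\le2\kappa_l^2$, so $\operatorname{Var}(W_n)\le m_L/\kappa_L^2\le2$.

Next,
$$W_n=\kappa_L^{-1}\sum_iI_i-\lfloor n/2^L\rfloor2^L/n\ge-1 ,$$
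and the probability that no agent is active tends to $e^{-1}$. Every limit law of $W_n$ is therefore supported on $[-1,\infty)$ and has an atom at $-1$. No mixture of centered normal laws has this property.

*Part (b).* Take independent standard normal variables $\xi_i$ for agents and $\xi_B$ for blocks of positive level. With $c=\min(1,\psi(1)/2)$, set
$$X_i=c\Big(\xi_i+\sum_{h\ge0}(p_h2^{-h})^{1/2}\xi_{B_{h+1}(i)}\Big).$$
Then $EX_i^2\le3c^2/2\le\psi(1)^2$, and $\Gamma-c^2I$ is positive semidefinite. The Gaussian regression formula, the triangle inequality and (A.7) give
$$\|E[X_i|\mathcal O_l]\|_2\le c^{-1}\Big(\sum_{j\notin B_l(i)}\Gamma_{ij}^2\Big)^{1/2}\le c\sum_{h\ge l}p_h2^{-h}2^{(h+1)/2}\le s_l .$$
Thus (A.8) holds. The contribution of index $h$ to $\operatorname{Var}(W_n)$ tends to $2c^2p_h$. By (A.7) and Fatou's lemma, $\operatorname{Var}(W_n)\to\infty$. ∎

**Proof of Proposition 3.** Let $W_{i,k}=n^{-1/2}\sum_jX_j1\{r_i(j)\ge k\}$. For Lipschitz $F$, the difference $F(W_{i,k})-F(W_{i,k+1})$ is $\tilde{\mathcal B}_i^k$-measurable and bounded by $Czn^{-1/2}$. Telescoping with $F(w)=w$ gives $EW_n^2\le\|z\|_2\sum_k\psi(k)$.

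Now let $F$ be bounded with two bounded derivatives, and let $\varsigma$ be bounded and $\mathcal C$-measurable. Telescope over $k>m$ and use Taylor's formula for the first $m$ ranks. This gives
$$\big|E[\varsigma(W_nF(W_n)-\tilde V_{n,m}F'(W_n))]\big|\le C\Big(\sum_{k>m}\psi(k)+\sqrt n\,\psi(n)+E\big[mz^2\min(1,mzn^{-1/2})\big]\Big),$$
where the middle term accounts for $F(0)$. The bound vanishes as $n\to\infty$ and then $m\to\infty$. So (A.6) holds with $\eta^2$ in place of $V_n$ and any fixed bounded $\mathcal C$-measurable variable in place of $U_n$. The argument following (A.6) gives stable convergence.

For the counterexample, let $\mathcal C$ be trivial and $q=\lfloor\sqrt n\rfloor$. Let $J$ be a uniformly chosen set of $q$ agents, let $\varepsilon$ be an independent fair sign, and put $X_j=\varepsilon1\{j\in J\}$. Agent $i$ ranks first a fixed list of $q$ agents beginning with herself, then the remaining members of $J$, and then everyone else. The last two groups are ordered by label.

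For $k>2q$ the field $\tilde{\mathcal B}_i^k$ is trivial, and for $k=1$ the coefficient is at most one. For $2\le k\le2q$, let $B$ consist of the first $t=\min(k-1,q)$ agents on the list. Then $\tilde{\mathcal B}_i^k\subseteq\sigma(\varepsilon,J\setminus B)$, and by symmetry
$$E[X_i\,|\,\varepsilon,J\setminus B]=\varepsilon|J\cap B|/t .$$
Since $E|J\cap B|^2\le tq/n+(tq/n)^2\le2t/q$, the squared coefficient is at most $2/(tq)\le8/k^2$. Finally, $|\tilde V_{n,m}|\le mq/n\to0$, so $\eta=0$, whereas $|W_n|\to1$. ∎

### A.4 Proofs for Section 5

**Proof of Proposition 4.** By (5), $(I-\lambda M)\Gamma$ is diagonal, with entries $\|X_i-\lambda\sum_jm_{ij}X_j\|^2_{\mathcal G}\le\sigma^2$. Hence $|\Gamma_{ij}|\le\sigma^2\pi_{ij}$, and the largest eigenvalue of $\Gamma$ is at most $c^2=\sigma^2/(1-\bar\lambda)$.

Fix $i$ and $2\le k\le n$, and let $B=\{j:r_i(j)<k\}$. The variables $y_j=E[X_j|\mathcal B_i^k]$ satisfy $y_j=\lambda\sum_tm_{jt}y_t$ on $B$ and $y_j=X_j$ off $B$. Thus
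$$y_B=(I-\lambda M_{BB})^{-1}\lambda M_{BB^c}X_{B^c}.$$
Expanding in powers of $M$ shows that the coefficient of $X_j$ in $y_i$ is at most $\pi_{ij}$ in absolute value. Therefore
$$\psi_i(k)\le c\Big(\sum_{j:\ r_i(j)\ge k}\pi_{ij}^2\Big)^{1/2}.$$

The next step is the dyadic form of Stechkin's inequality for decreasing sequences. Let $P_h=\sum_{j\in A_{i,h}}\pi_{ij}$. For $h\ge2$, each $\pi_{ij}$ with $j\in A_{i,h}$ is at most $2^{1-h}P_{h-1}$. So for $L\ge2$,
$$\Theta_i(L)\le c\sum_{l\ge L}2^{l/2}\sum_{h\ge l}2^{1-h/2}P_{h-1}\le8c\sum_{j:\ r_i(j)\ge2^{L-1}}\pi_{ij}.$$
The last sum is always at most $1/(1-\bar\lambda)$. By the choice of ranking, it is at most $\bar\lambda^{s+1}/(1-\bar\lambda)$ if fewer than $2^{L-1}$ agents lie within $s$ links of $i$.

It remains to show that, for fixed $s$, this holds for most agents when $L$ is large. This is a known consequence of (6) (see Benjamini, Lyons and Schramm, 2015), with the following short proof. Let $H_0=\{j:n_j>\Delta\}$, and let $H_{t+1}$ consist of $H_t$ and its neighbors. For every $\Delta'$,
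$$|H_{t+1}|\le(1+\Delta')|H_t|+\sum_jn_j1\{n_j>\Delta'\}.$$
By (6) and induction, $\limsup n^{-1}E|H_s|\to0$ as $\Delta\to\infty$. An agent outside $H_s$ has at most $(1+\Delta)^s$ agents within $s$ links. Letting $L$, $\Delta$ and $s$ tend to infinity in turn shows that $\epsilon(L)\to0$. Since $\sum_{k\ge2^L}\psi_i(k)/\sqrt k\le\Theta_i(L)$, Assumption 2 follows. ∎

### A.5 Proofs for Examples

Example 1 follows by substitution in (2).

**Proof of Example 2.** Let $0<\lambda<1$. For simple random walk on the 3-regular tree, the generating function at $\lambda$ of the hitting time of a given neighbor is the smaller root $\vartheta$ of $3\vartheta=\lambda(1+2\vartheta^2)$. It tends to $1/2$ as $\lambda\uparrow1$. Lifting walks to the tree shows that $\Gamma_{ij}=\sum_t\lambda^t(M^t)_{ij}\ge\vartheta^s$ for agents at distance $s$.

For fixed $s\ge1$ and large $n$, there are $3\cdot2^{s-1}$ agents at distance $s$ from $i$. Under any ranking, at least $2^{s-1}$ of them have rank $2^s$ or higher. Apply (A.1) to the sum of their observations. Since the eigenvalues of $\Gamma$ are at most $1/(1-\lambda)$,
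$$\psi_i(2^s)\ge(1-\lambda)^{1/2}\,2^{(s-1)/2}\,\vartheta^s .$$
A uniform bound $O(k^{-a})$ therefore requires $a\le\log_2(1/\vartheta)-1/2$. The right side tends to $1/2$ as $\lambda\uparrow1$. ∎
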